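# The Optimal Rate of Reverse-Mode Methods for Two-Layer Convex Nested Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The stochastic sequential dual (SSD) method of Zhang and Lan minimizes a known monotone convex function of a smooth, component-wise convex stochastic map at an accelerated rate. It multiplies sampled Jacobians by vectors on both sides, whereas backpropagation and the standard saddle-point oracle supply only vector–Jacobian products. We determine the cost of this restriction. Let $L$ and $M$ be the smoothness and coupling constants of the Lagrangian, and let $\sigma_f,\sigma_\pi>0$ bound the noise in values and Jacobians. Consider Euclidean domains of unit size and unrestricted dimension, and randomized methods that read one value sample and one vector–Jacobian product per call. For $N\ge4$ calls and $\sigma_f\le M\sqrt N$, the minimax error is
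$$\Theta\Big(\frac{L}{N^2}+\frac MN+\frac{\sigma_f+\sigma_\pi}{\sqrt N}+\frac{(LM\sigma_f)^{1/3}}{N^{5/6}}\Big).$$
The first three terms form the SSD rate. The fourth can exceed them by a factor of order $N^{1/3}$, however small the Jacobian noise is. If $L$ and $M$ are operator-norm bounds on the inner layer, as in the analysis of Zhang and Lan, the loss can still be at least of order $N^{1/6}$.

## 1 Introduction

### 1.1 Motivation

Nested stochastic composite optimization (NSCO), studied by Wang, Fang and Liu [12], concerns objectives in which an expectation passes through a nonlinear function. We consider the two-layer problem
$$\min_{x\in X}\{f(x):=f_1(g(x))\},\qquad f_1(y):=\max_{\pi\in\Pi}\ \pi y-h(\pi).\tag{1.1}$$
The outer layer is known, and proximal steps on $X$ and $\Pi$ are available. The inner layer $g$ is accessible through unbiased samples $g(x,\xi)$ and $g'(x,\xi)$ of its value and Jacobian.

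For this smoothable–smooth composition, the SSD method of Zhang and Lan [15, Theorem 4] has error of order
$$R_N:=\frac L{N^2}+\frac MN+\frac{\sigma_f+\sigma_\pi}{\sqrt N}\tag{1.2}$$
after $N$ oracle calls. This is the rate of Chen, Lan and Ouyang [2] for bilinear coupling, so the nonlinearity of $g$ appears to cost nothing.

However, the dual update of SSD evaluates a linearization of $g$. This requires *forward* products $g'(x,\xi)v$ in addition to the *reverse* products $\pi g'(x,\xi)$ of the primal update. The vanilla SSD method of [15] avoids forward products but is not accelerated. The distinction matters because the partial gradients of $\pi g(x)$ are $g(x)$ and $\pi g'(x)$. A standard first-order saddle-point oracle therefore supplies no forward products.

With that oracle, stochastic mirror-prox [4] and the method of Zhao [16] have $L/N$ in place of $L/N^2$. Zhao points out that no matching lower bound was known for this term. It is thus natural to ask whether the rate (1.2) can be attained without forward products.

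Existing lower bounds do not decide this. Those for bilinear problems [10] are compatible with (1.2). For general nonlinear coupling, a term mixing the smoothness and coupling constants occurs in the upper bound of Wang and Li [13], and a recent preprint [18] proves a mixed lower bound. Those terms are present with exact gradients. In (1.1) the coupling is linear in $\pi$, and the obstruction found here disappears with the value noise.

### 1.2 Our Contributions

We work under the following assumptions.

**Assumption 1** *The sets $X$ and $\Pi$ are compact and convex with diameter at most one. Every $\pi\in\Pi$ is non-negative with $\|\pi\|\le1$. The function $h$ is convex and continuous on $\Pi$, and the components of $g$ are convex and continuously differentiable.*

**Assumption 2** *For all $x,\tilde x\in X$ and $\pi,\tilde\pi\in\Pi$,*
$$\|\pi(g'(x)-g'(\tilde x))\|\le L\|x-\tilde x\|,\qquad \|(\pi-\tilde\pi)g'(x)\|\le M\|\pi-\tilde\pi\|.\tag{1.3}$$
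*Each oracle call uses an independent $\xi$ and returns unbiased estimates with*
$$\mathbb E\|g(x,\xi)-g(x)\|^2\le\sigma_f^2,\qquad \mathbb E\|g'(x,\xi)-g'(x)\|^2\le\sigma_\pi^2 .$$

Assumption 1 contains the layer-wise convexity and monotonicity conditions of [15]. The unit sizes are a normalization. Let $\mathcal P$ be the class of such problems in all dimensions. Let $\mathcal P_{\rm op}\subset\mathcal P$ be the subclass with the operator-norm bounds used in [15]:
$$\|g'(x)-g'(\tilde x)\|\le L\|x-\tilde x\|,\qquad\|g'(x)\|\le M.\tag{1.4}$$
Define
$$\Delta_N:=\frac{(LM\sigma_f)^{1/3}}{N^{5/6}}=\Big(\frac LN\cdot\frac MN\cdot\frac{\sigma_f}{\sqrt N}\Big)^{1/3}.\tag{1.5}$$
We obtain three results, for positive $L,M,\sigma_f,\sigma_\pi$ and $N\ge4$.

Firstly, we give a reverse-mode method with error $\mathcal O(R_N+\Delta_N)$ on $\mathcal P$ (Theorem 1). Since $\Delta_N$ is the geometric mean of three terms of the mirror-prox rate, the new bound is never worse in order.

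Secondly, if $\sigma_f\le M\sqrt N$, no randomized reverse-mode method improves on this bound by more than an absolute constant (Theorem 2).

Thirdly, on $\mathcal P_{\rm op}$ every reverse-mode method has worst-case error $\Omega(\min\{(LM\sigma_f)^{1/3}/N,\ M/\sqrt N\})$ (Theorem 3). Hence the guarantee of [15], with its own constants, cannot be obtained in reverse mode. We do not claim that this last bound is tight.

**Table 1: Error after $N$ calls**

| Method | Jacobian products | Order of error |
|---|---|---|
| Saddle-point methods [4, 16] | reverse | $R_N+L/N$ |
| SSD [15]; Theorem 1a | forward and reverse | $R_N$ |
| Theorem 1b, optimal by Theorem 2 | reverse | $R_N+\Delta_N$ |

Section 2 develops the method. Section 3 gives a lower-bound framework, and Section 4 supplies its modular components. Section 5 derives the lower bounds, and Section 6 concludes.

### 1.3 Notations & Terminology

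- $\|\cdot\|$ is the Euclidean or operator norm. Dual variables and gradients are row vectors, and $x^*$ is a minimizer of (1.1). Constants in $\mathcal O,\Omega,\Theta$ are absolute.
- Throughout, $L,M,\sigma_f,\sigma_\pi>0$ and $N\ge4$.
- A *reverse-mode method* knows $X,\Pi,h$ and the parameters. In each call it chooses $x\in X$ and reads $g(x,\xi)$. It then chooses any row vector $\lambda$ and reads $\lambda g'(x,\xi)$. After $N$ calls it returns $\hat x\in X$. All choices may be arbitrary measurable functions of the past replies and a random seed.
- $\mathcal E_N(\mathcal C)$ is the infimum, over reverse-mode methods, of the supremum of $\mathbb E[f(\hat x)-f(x^*)]$ over a class $\mathcal C$.

## 2 A Secant SSD Method

Replacing the linearization in SSD by a secant removes the forward products but amplifies the value noise. We control the amplification by capping the averaging weights and updating $\pi$ less often than $x$.

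The dual extrapolation below comes from [15]. A similar difference of values appears in the deterministic method of Zhu, Liu and Tran-Dinh [17]. The inner loop combines accelerated stochastic approximation [5] with gradient sliding [6].

### 2.1 Secant and Tangent Models

Fix integers $K\ge\tau\ge1$ and $n\ge1$. Set $\Gamma_0:=0$ and, for $k\ge1$,
$$w_k:=\min\{k,\tau\},\quad \Gamma_k:=\tfrac{w_k(w_k+1)}2,\quad\gamma_k:=\tfrac{w_k}{\Gamma_k},\quad c_{k-1}:=\Gamma_{k-1}-\Gamma_k+w_k\in\{0,\tau\}.$$
Then $\Gamma_k\gamma_k^2\le2$ and
$$S:=\sum_{k=1}^Kw_k=\Gamma_K+\sum_{k=1}^{K-1}c_k\ge\frac{\tau K}2.$$
Given iterates $x^k$, define
$$\Phi_k(x):=(1-\gamma_k)\bar x^{k-1}+\gamma_kx,\qquad \underline x^k:=\Phi_k(x^{k-1}),\qquad\bar x^k:=\Phi_k(x^k).$$
The output will be $\hat x:=(\Gamma_K\bar x^K+\sum_{k=1}^{K-1}c_k\bar x^k)/S$. Iteration $k$ uses one of two models of $w_kg$:
$$\begin{aligned}\text{secant:}\quad&H_k(x):=\Gamma_kg(\Phi_k(x))-(\Gamma_k-w_k)g(\bar x^{k-1}),\\ \text{tangent:}\quad&H_k(x):=w_k[g(\underline x^k)+g'(\underline x^k)(x-\underline x^k)].\end{aligned}$$
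The tangent model is that of SSD. We include it to compare both types of access on the same class $\mathcal P$. Write $D:=\sum_{k=1}^K\|x^k-x^{k-1}\|^2$.

**Proposition 1** *Let $(L_0,L_1):=(2L,0)$ for the secant model and $(L_0,L_1):=(0,L)$ for the tangent model. For $\pi,\tilde\pi\in\Pi$ the following hold on $X$.*

*a) $\pi H_k$ is convex and $L_0$-smooth, and $\pi H_k\le w_k\pi g$.*

*b) $(\pi-\tilde\pi)H_k$ is Lipschitz with constant $\tau M\|\pi-\tilde\pi\|$.*

*c) $S\,\pi g(\hat x)\le\sum_k\pi H_k(x^k)+L_1D$.*

*Proof* The Jacobian of $H_k$ is $w_kg'(\Phi_k(x))$ or $w_kg'(\underline x^k)$. Together with (1.3) and the convexity of $\pi g$, this gives a) and b). Next,
$$\Gamma_k\pi g(\bar x^k)-(\Gamma_k-w_k)\pi g(\bar x^{k-1})\le\pi H_k(x^k)+L_1\|x^k-x^{k-1}\|^2 .$$
For the secant model this is an identity. For the tangent model, apply smoothness at $\underline x^k$ with $\bar x^k-\underline x^k=\gamma_k(x^k-x^{k-1})$, and bound the linearization at $\bar x^{k-1}$ by $\pi g(\bar x^{k-1})$. Summing over $k$ and applying Jensen's inequality gives c). ∎

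### 2.2 The Algorithm

Let $d_0:=0$ and $d_k:=H_k(x^k)-H_k(x^{k-1})$. The dual update uses the prediction $y^k:=H_k(x^{k-1})+d_{k-1}$.

For the secant model,
$$y^k=\Gamma_kg(\underline x^k)+c_{k-1}g(\bar x^{k-1})-\Gamma_{k-1}g(\underline x^{k-1}),$$
where the last two terms are absent for $k=1$. Estimating each value by $n$ fresh samples gives a conditionally unbiased $\hat y^k$ with variance at most $v^2:=3\tau^4\sigma_f^2/n$.

For the tangent model, one value and two forward products from three fresh calls give $v^2:=\tau^2(\sigma_f^2+2\sigma_\pi^2)$. In both cases, one reverse product estimates a gradient of $\pi H_k$ with variance at most $\tau^2\sigma_\pi^2$.

Set $p_t:=\frac{2t}{n(n+1)}$, $\beta_t:=\frac2{t+1}$ and
$$\alpha:=\tau M+v\sqrt K,\quad\mu:=2\tau M+2L_1,\quad\eta_0:=\tau\sigma_\pi\sqrt{2K/n},\quad\eta:=\eta_0+4L_0/n^2.$$

**Algorithm 1** Start from $x^0=\bar x^0=z^0\in X$ and $\pi^0\in\Pi$. For $k=1,\dots,K$:

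1. Compute $\hat y^k$ and set $\pi^k:=\arg\max_{\pi\in\Pi}\ \pi\hat y^k-w_kh(\pi)-\frac\alpha2\|\pi-\pi^{k-1}\|^2$.
2. Set $z_0=\bar z_0:=z^{k-1}$. For $t=1,\dots,n$, draw a fresh estimate $\hat G_t$ of the gradient of $\pi^kH_k$ at $\underline z_t:=(1-\beta_t)\bar z_{t-1}+\beta_tz_{t-1}$, and set
$$z_t:=\arg\min_{z\in X}\ p_t\big(\hat G_tz+\tfrac\mu2\|z-x^{k-1}\|^2\big)+\tfrac\eta2\|z-z_{t-1}\|^2,\qquad\bar z_t:=(1-\beta_t)\bar z_{t-1}+\beta_tz_t.$$
3. Set $x^k:=\bar z_n=\sum_tp_tz_t$ and $z^k:=z_n$.

Return $\hat x$.

The algorithm makes at most $4nK$ calls. With the secant model it is a reverse-mode method.

### 2.3 Convergence Analysis

Define the dual and primal gaps
$$Q_1(\pi):=\sum_k\big[(\pi-\pi^k)H_k(x^k)-w_k(h(\pi)-h(\pi^k))\big],\qquad Q_0:=\sum_k\pi^k[H_k(x^k)-H_k(x^*)].$$
By Proposition 1a, $\pi^kH_k(x^*)-w_kh(\pi^k)\le w_kf(x^*)$. Hence Proposition 1c gives
$$S[f(\hat x)-f(x^*)]\le\max_{\pi\in\Pi}Q_1(\pi)+Q_0+L_1D.\tag{2.1}$$

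**Proposition 2** $\ \mathbb E\max_{\pi}Q_1(\pi)\le\frac12\tau M+\frac52v\sqrt K+\tau M\,\mathbb ED$.

*Proof* Let $\varepsilon_k:=\hat y^k-y^k$, so that $H_k(x^k)=\hat y^k+(d_k-d_{k-1})-\varepsilon_k$. Optimality of $\pi^k$ gives
$$(\pi-\pi^k)\hat y^k-w_k(h(\pi)-h(\pi^k))\le\tfrac\alpha2\big(\|\pi-\pi^{k-1}\|^2-\|\pi-\pi^k\|^2-\|\pi^k-\pi^{k-1}\|^2\big).$$
By Proposition 1b, Young's inequality and $\alpha\ge\tau M$,
$$\begin{aligned}\sum_k(\pi-\pi^k)(d_k-d_{k-1})&=(\pi-\pi^K)d_K+\sum_{k<K}(\pi^{k+1}-\pi^k)d_k\\&\le\tfrac\alpha4\Big(\|\pi-\pi^K\|^2+\sum_k\|\pi^k-\pi^{k-1}\|^2\Big)+\tau MD.\end{aligned}$$
The noise satisfies
$$(\pi^k-\pi)\varepsilon_k\le\tfrac\alpha4\|\pi^k-\pi^{k-1}\|^2+\tfrac1\alpha\|\varepsilon_k\|^2+(\pi^{k-1}-\pi^0)\varepsilon_k+(\pi^0-\pi)\varepsilon_k.$$
The third term has mean zero. The fourth terms sum to at most $\|\sum_k\varepsilon_k\|$, whose mean is at most $v\sqrt K$. Adding these bounds yields
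$$\mathbb E\max_\pi Q_1(\pi)\le\alpha/2+Kv^2/\alpha+v\sqrt K+\tau M\,\mathbb ED.$$
Substituting $\alpha$ completes the proof. ∎

**Proposition 3** $\ \mathbb EQ_0\le\frac\mu2-\frac\mu2\mathbb ED+2L_0/n^2+\eta_0$.

*Proof* Fix $k$. Put $G:=\pi^kH_k-\pi^kH_k(x^*)$ and $P_t:=\sum_{s\le t}p_s$. Then $P_t\beta_t=p_t$ and $P_t\beta_t^2\le4/n^2$, so smoothness and convexity give
$$P_tG(\bar z_t)-P_{t-1}G(\bar z_{t-1})\le p_tG'(\underline z_t)(z_t-x^*)+\tfrac{2L_0}{n^2}\|z_t-z_{t-1}\|^2.$$
Optimality of $z_t$ gives
$$\begin{aligned}p_t\hat G_t(z_t-x^*)\le{}&\tfrac{p_t\mu}2\big(\|x^*-x^{k-1}\|^2-\|x^*-z_t\|^2-\|z_t-x^{k-1}\|^2\big)\\&+\tfrac\eta2\big(\|x^*-z_{t-1}\|^2-\|x^*-z_t\|^2-\|z_t-z_{t-1}\|^2\big).\end{aligned}$$
For $\delta_t:=G'(\underline z_t)-\hat G_t$, unbiasedness and Young's inequality give
$$\mathbb E\big[p_t\delta_t(z_t-x^*)-\tfrac{\eta_0}2\|z_t-z_{t-1}\|^2\big]\le\frac{p_t^2\tau^2\sigma_\pi^2}{2\eta_0}.$$
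Sum over $t$, using $\sum_tp_t=1$, $\sum_tp_t^2\le2/n$ and Jensen's inequality:
$$\begin{aligned}\mathbb EG(x^k)\le{}&\tfrac\mu2\mathbb E\big[\|x^*-x^{k-1}\|^2-\|x^*-x^k\|^2-\|x^k-x^{k-1}\|^2\big]\\&+\tfrac\eta2\mathbb E\big[\|x^*-z^{k-1}\|^2-\|x^*-z^k\|^2\big]+\tfrac{\eta_0}{2K}.\end{aligned}$$
Summing over $k$ proves the claim. ∎

**Theorem 1** *On $\mathcal P$, Algorithm 1 with suitable $(K,\tau,n)$ makes at most $N$ calls and has expected error*

*a) $\mathcal O(R_N)$ with the tangent model;*

*b) $\mathcal O(R_N+\Delta_N)$ with the secant model.*

*Proof* Insert Propositions 2 and 3 into (2.1). The terms in $D$ cancel, leaving
$$\mathbb E[f(\hat x)-f(x^*)]\le\frac{3\tau M+2L_1+5v\sqrt K+4L_0/n^2+2\eta_0}{\tau K}.\tag{2.2}$$
Let $N':=\lfloor N/4\rfloor\ge N/8$. Part a) follows with $\tau=K=N'$ and $n=1$.

For the secant model, (2.2) is at most
$$\frac{3M}K+\frac{9\tau\sigma_f+3\sigma_\pi}{\sqrt{nK}}+\frac{8L}{\tau Kn^2}.\tag{2.3}$$
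Put $\epsilon:=R_{N'}+\Delta_{N'}$ and choose
$$K:=\lceil M/\epsilon\rceil\le N',\qquad n:=\lfloor N'/K\rfloor,\qquad\tau:=\min\{K,\lfloor\epsilon\sqrt{N'}/\sigma_f\rfloor\}\ge1.$$
Since $nK\ge N'/2$, the first two terms of (2.3) are $\mathcal O(\epsilon)$ and the last is at most $32LK/(\tau N'^2)$. If $\tau=K$, this is at most $32\epsilon$. Otherwise $K\ge2$, so $K\le2M/\epsilon$, and $\tau\ge\epsilon\sqrt{N'}/(2\sigma_f)$. Then $LK/(\tau N'^2)\le4\Delta_{N'}^3/\epsilon^2\le4\epsilon$. ∎

## 3 Lower-Bound Framework

Our hard problems pass a scalar through $J$ levels. A method can cross a level in two ways. It can uncover $n$ hidden directions, one per reverse product. Alternatively, it can detect a small value signal, which the noise conceals for about $n$ calls. The signal has small height but unit slope, so a forward product would expose it at once.

Inserting an inner chain between the links of an outer chain is a known device in minimax lower bounds [7]. The new ingredient is the saturating shortcut around each inner chain. It keeps the coupling constant small while preserving component-wise convexity.

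### 3.1 Gates and Hard Problems

**Definition 1** An *$(n,\theta)$-gate* is a pair of convex functions $V^\pm(a,z)$ on $\mathbb R\times\mathbb R^n$ with Lipschitz gradients that satisfies the following, where $W:=(V^++V^-)/2$ and $\psi:=(V^+-V^-)/2$.

- **(G1)** $V^+(a,z)\ge a$ everywhere. For some $z^*$ with $\|z^*\|^2\le2$, we have $V^\pm(a,az^*)=\pm a$ for all $a\ge0$.
- **(G2)** $\nabla W(0)=0$. If $z_i=\dots=z_n=0$, then $\partial W/\partial z_l=0$ for all $l>i$.
- **(G3)** If $z_n=0$ and $|a|\le1$, then $|\psi(a,z)|\le\theta$.

Fix a gate, an amplitude $A>0$ and positive integers $J,m$. Let $T:=J(n+1)$ and $r:=1/(4\sqrt J)$. Let $X$ be the centered ball of radius $1/2$ in $\mathbb R^{Tm}$, with blocks $x_{j,i}\in\mathbb R^m$ for $j\le J$ and $i\le n+1$.

Draw independent vectors $u_{j,i}$ uniformly from $\{\pm m^{-1/2}\}^m$, and set
$$\omega_{j,i}:=\langle u_{j,i},x_{j,i}\rangle,\qquad a_1:=r,\qquad a_{j+1}:=\omega_{j,n+1}.$$
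Write $W_j,\psi_j,V_j^\pm$ for the gate functions evaluated at $(a_j,\omega_{j,1},\dots,\omega_{j,n})$. With $e:=m^{-1/2}(1,\dots,1)$, the inner layer has $2J$ blocks
$$g_j^\pm(x):=A\big[W_je\pm(\psi_ju_{j,n+1}-x_{j,n+1})\big]\in\mathbb R^m.\tag{3.1}$$
Take $h:=0$ and
$$\Pi:=\{\pi\ge0:\ \pi_j^++\pi_j^-=e/\sqrt{2J}\text{ for all }j\}.$$
Thus $f_1(y)=(2Jm)^{-1/2}\sum_{j,l}\max\{y^+_{j,l},y^-_{j,l}\}$, which does not depend on the hidden vectors.

For any row vector $\lambda$,
$$\lambda g(x)=A\sum_j\big[b_jW_j+t_j\psi_j-\langle\lambda_j^+-\lambda_j^-,x_{j,n+1}\rangle\big],\tag{3.2}$$
where $b_j:=\langle\lambda_j^++\lambda_j^-,e\rangle$ and $t_j:=\langle\lambda_j^+-\lambda_j^-,u_{j,n+1}\rangle$.

**Proposition 4** *The problem satisfies Assumption 1. Let $\nabla V^\pm$ be $\ell$-Lipschitz.*

*a) If $\psi$ is $\kappa$-Lipschitz, then (1.3) holds whenever $L\ge A\ell/\sqrt{2J}$ and $M\ge\sqrt2A(\kappa+1)$.*

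*b) If $V^\pm$ are $\bar\kappa$-Lipschitz, then (1.4) holds whenever $L\ge\sqrt2A\ell$ and $M\ge\sqrt2A(\bar\kappa+1)$.*

*c) $f(x)-f(x^*)\ge A(r-a_{J+1})/\sqrt{2J}$ for all $x\in X$.*

*Proof* Apart from linear terms, the $2m$ entries of $(g_j^+,g_j^-)$ are $m$ copies each of $AV_j^+/\sqrt m$ and $AV_j^-/\sqrt m$. Hence they are convex. The set $\Pi$ has diameter one and lies in the unit ball.

The map $x\mapsto\omega$ has orthonormal rows, and each $\omega_{j,i}$ is an argument of at most one level. Together with the description of the entries, this gives b).

For $\lambda\in\Pi$ we have $|t_j|\le b_j=(2J)^{-1/2}$. So $b_jW_j+t_j\psi_j$ is $(2J)^{-1/2}$ times a convex combination of $V_j^\pm$. For $\lambda=\pi-\tilde\pi$ we have $b_j=0$ and $\|t\|\le\|\lambda^+-\lambda^-\|=\sqrt2\|\lambda\|$. Part a) now follows from (3.2).

Finally, (G1) gives
$$\frac{\sqrt{2J}}Af(x)=\sum_j\Big[W_j+\frac{\|\psi_ju_{j,n+1}-x_{j,n+1}\|_1}{\sqrt m}\Big]\ge\sum_j(V_j^+-a_{j+1})\ge r-a_{J+1}.$$
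Consider the point with $x_{j,i}=rz_i^*u_{j,i}$ for $i\le n$ and $x_{j,n+1}=ru_{j,n+1}$. Its squared norm is at most $3Jr^2<1/4$ and its objective value is zero. This proves c). ∎

### 3.2 The Stochastic Oracle

We withhold small signals by the Bernoulli mechanism of Arjevani et al. [1]. Put
$$\chi(s):=\min\{1,(2-s)_+\},\qquad\varphi_j:=\psi_j\,\chi\big(\|(\psi_j,\dots,\psi_J)\|/\theta\big).$$
By considering the first $j$ whose tail norm is below $2\theta$, we get $\sum_j\varphi_j^2\le4\theta^2$.

Let $\rho:=\min\{\sigma_f,\sigma_\pi\}/\sqrt{5T}$. In each call the oracle draws $B\sim\text{Bernoulli}(1/n)$.

- The value sample is (3.1) with $\psi_j$ replaced by $\psi_j+(nB-1)\varphi_j$, plus independent $\mathcal N(0,\rho^2/m)$ noise in every entry.
- The Jacobian sample is $g'(x)+\rho Z/\sqrt m$, where $Z$ is an independent standard Gaussian matrix.

**Lemma 1** *The oracle is unbiased. It satisfies the variance bounds of Assumption 2 if*
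$$16A^2\theta^2(n-1)\le\sigma_f^2.\tag{3.3}$$

*Proof* The variable $nB-1$ has mean zero and variance $n-1$. The value variance is therefore at most $8A^2\theta^2(n-1)+2J\rho^2\le\sigma_f^2$.

The standard Gaussian bounds $\mathbb E\|Z\|\le\sqrt{2Jm}+\sqrt{Tm}$ and $\operatorname{Var}\|Z\|\le1$ give $\mathbb E\|Z\|^2\le5Tm$. So the Jacobian variance is at most $\sigma_\pi^2$. ∎

### 3.3 Information Revealed by Repeated Calls

Split each call into a *value step* and a *product step*. By homogeneity we may assume $\|\lambda\|=1$. Given the hidden vectors, the Bernoulli variables and the past, each reply is Gaussian with covariance $(\rho^2/m)I$.

For the analysis, we *release* hidden vectors on a schedule that depends only on the Bernoulli variables. Initially none is released. The *front* is the first level $j$ with an unreleased vector.

- A value step with $B=1$ releases all remaining vectors of the front. A value step with $B=0$ releases nothing.
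- A product step releases the first unreleased vector $u_{j,i}$ of the front. If $i=n$, it also releases $u_{j,n+1}$.

In particular, $u_{j,n}$ and $u_{j,n+1}$ are unreleased whenever $j$ is the front.

Call the numbers $\omega_{j,i}$ and $t_j$ *overlaps*. The mean of a reply is a known vector plus a linear combination of the unit vectors $e$ and $u_{j,i}$, placed in their blocks. Its coefficients depend on the hidden vectors only through the overlaps. The *truncated mean* is obtained by setting to zero, in these coefficients, every overlap whose hidden vector is unreleased before the step.

**Lemma 2** *The truncated mean depends on the hidden vectors only through those released by the end of the step. Its squared distance from the true mean is at most $C$ times the sum of squares of the zeroed overlaps. The constant $C$ is independent of $m$ and of the method.*

*Proof* The overlaps and the $b_j$ lie in a bounded set that does not depend on $m$. On this set the coefficients are Lipschitz functions, also independent of $m$. This proves the second claim.

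The first claim is trivial if all vectors are released. Otherwise let $j$ be the front. After truncation, every level $l>j$ has argument zero, so $\psi_l=0$ and $\nabla W_l=0$.

In a value step, (G3) gives $|\psi_j|\le\theta$, and hence $\varphi_j=\psi_j$. The only unreleased vector that can occur is $u_{j,n+1}$. Its coefficients are $\pm AnB\psi_j$, which vanish unless $B=1$.

In a product step, truncation makes $t_l=0$ for all $l\ge j$. Differentiating (3.2) shows that only $\nabla W_j$ can contribute an unreleased vector. By (G2), it can contribute only the first one. ∎

The next proof bounds the accumulated information by a recursion, in the spirit of Simchowitz, El Alaoui and Recht [11].

**Proposition 5** *Suppose $Jn\ge4N$. For sufficiently large $m$, every reverse-mode method has expected error at least $A/(12J)$ for some choice of the hidden vectors.*

*Proof* Condition on the method's seed and on all Bernoulli variables, so that the schedule is fixed. Let $\mathbb P_s$ be the joint law of the hidden vectors and the first $s$ replies. Let $\mathbb P_s^0$ be the corresponding law when all replies use truncated means. Put $I_s:=\mathrm{KL}(\mathbb P_s\|\mathbb P_s^0)$, so that $I_0=0$.

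Let $u$ be unreleased after step $s$, and let $q$ be a function of the first $s$ replies with $\|q\|^2\le2$. By Lemma 2 and induction, $u$ is independent of these replies under $\mathbb P_s^0$. The sub-Gaussian bound for Rademacher sums gives
$$\mathbb E^0\exp(m\langle q,u\rangle^2/8)\le\sqrt2.$$
The entropy inequality $\mathbb EY\le I_s+\log\mathbb E^0\exp(Y)$ then yields, under the true law,
$$\mathbb E\langle q,u\rangle^2\le8(I_s+1)/m.\tag{3.4}$$

Step $s+1$ zeroes at most $2T$ overlaps, each of the form in (3.4). By the chain rule, the Gaussian divergence formula and Lemma 2,
$$I_{s+1}\le I_s+\frac m{2\rho^2}\cdot C\cdot2T\cdot\frac{8(I_s+1)}m.$$
Therefore $I_{2N}+1\le C':=(1+8CT/\rho^2)^{2N}$, which is independent of $m$.

Let $E$ be the event that $u_{J,n+1}$ is unreleased after $N$ calls. Completing a level takes a call with $B=1$ or $n$ product steps at that level. The expected number of completed levels is thus at most $2N/n\le J/2$. Markov's inequality gives $\mathbb P(E)\ge1/2$.

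On $E$, apply (3.4) to the output block $\hat x_{J,n+1}$ and use Proposition 4c. Off $E$, the error is non-negative. Hence
$$\mathbb E[f(\hat x)-f(x^*)]\ge\frac A{\sqrt{2J}}\Big(\frac r2-\sqrt{\frac{8C'}m}\Big).$$
As $m\to\infty$, the right side tends to $A/(8\sqrt2J)>A/(12J)$. Some choice of the hidden vectors has error at least the average. ∎

## 4 Modular Gates

### 4.1 Affine Gate

The pair $V^\pm:=\pm a$ is a $(1,1)$-gate with $\ell=0$ and $\bar\kappa=1$. Condition (3.3) holds automatically. Taking $J=4N$ and $A=M/3$ in Propositions 4b and 5 gives
$$\mathcal E_N(\mathcal P)\ge\mathcal E_N(\mathcal P_{\rm op})\ge\frac M{144N}.\tag{4.1}$$

### 4.2 Quadratic Gate

Here a Nesterov-type quadratic chain [9] supplies the curvature needed to make the signal saturate.

**Proposition 6** *For every $n\ge1$ and $\theta>0$ there is an $(n,\theta)$-gate with $\ell\le8n^2/\theta$ and $\kappa\le\sqrt5$.*

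*Proof* Put $q_0:=a$, $q_i:=\sqrt n\,z_i$ for $0<i<n$, and $q_n:=z_n$. With $s:=a-z_n$, define
$$W:=\frac n{2\theta}\sum_{i=1}^n(q_{i-1}-q_i)^2,\qquad\psi:=z_n+\theta\sin(s/\theta),\qquad V^\pm:=W\pm\psi.$$
By the Cauchy–Schwarz inequality, $W-s^2/(2\theta)$ is a positive semidefinite quadratic form. The second derivative of $\theta\sin(s/\theta)$ is at most $1/\theta$ in absolute value. Hence
$$0\preceq\nabla^2V^\pm\preceq2\nabla^2W\preceq(8n^2/\theta)I.$$

The convex function $V^+-a$ vanishes at the origin together with its gradient, so $V^+\ge a$. For $z^*:=(n^{-1/2},\dots,n^{-1/2},1)$, we have $W=0$ and $\psi=a$ at $(a,az^*)$. This proves (G1).

Property (G2) holds because $W$ is a quadratic form that couples only neighboring variables. Property (G3) is immediate. Finally,
$$\|\nabla\psi\|^2=\cos^2(s/\theta)+(1-\cos(s/\theta))^2\le5.\qquad∎$$

### 4.3 Maximum Gate

The quadratic $W$ has large gradients. They cancel in the second bound of (1.3), but they count in (1.4). For $\mathcal P_{\rm op}$ we instead use a staircase of the type in [8], smoothed by infimal convolution as in [3].

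**Proposition 7** *For every $n\ge1$ and $\theta>0$ there is an $(n,\theta)$-gate with $\ell\le128n^2/\theta$ and $\bar\kappa\le7\sqrt n$.*

*Proof* Let $\delta:=\theta/(n+1)$, $G:=2\sqrt{n+1}$ and $\gamma:=\delta/(4G^2)$. Define the convex $G$-Lipschitz functions
$$U:=\max_{1\le i\le n}\{2|a-\sqrt n\,z_i|-i\delta\},\qquad F^+:=\max\{a+\gamma/2,\,U\},\qquad F^-:=\max\{0,U\}.$$
For $F=F^\pm$, let $F_\gamma(y):=\min_{y'}F(y')+\|y-y'\|^2/(2\gamma)$ be the Moreau envelope. It is convex, $G$-Lipschitz and $1/\gamma$-smooth, and $F-\gamma G^2/2\le F_\gamma\le F$. Its gradient at $y$ is a subgradient of $F$ at a point $y'$ with $\|y'-y\|\le\gamma G$.

Set $V^\pm:=2F_\gamma^\pm-a$. The bounds on $\ell$ and $\bar\kappa$ follow.

*(G1).* We have $F_\gamma^+\ge a$ and $F_\gamma^-\ge0$ everywhere. Take $z^*:=n^{-1/2}(1,\dots,1)$ and $y=(a,az^*)$ with $a\ge0$. Then $U(y)=-\delta$, so $F_\gamma^-(y)=0$. At $y'=y-(\gamma,0)$ we have $U(y')=2\gamma-\delta\le a-\gamma/2$. Using this $y'$ in the minimum gives $F^+_\gamma(y)=a$.

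*(G2).* Since $W\ge0=W(0)$, we have $\nabla W(0)=0$. Suppose $z_i=\dots=z_n=0$ at $y$. Each piece $l>i$ of $U$ lies at least $\delta$ below piece $i$. Between $y$ and the proximal point $y'$, every piece changes by at most $\gamma G^2=\delta/4$. So the pieces $l>i$ are inactive at $y'$, and the corresponding partial derivatives vanish.

*(G3).* If $z_n=0$, then $U\ge2|a|-n\delta$, and hence $|F^+-F^-|\le n\delta+\gamma/2$. It follows that
$$|\psi|=|F_\gamma^+-F_\gamma^-|\le n\delta+\gamma/2+\gamma G^2/2\le\theta.\qquad∎$$

## 5 Lower Complexity Bounds

### 5.1 The Minimax Rate

We first record the remaining classical terms.

**Lemma 3** *If $\sigma_f\le M\sqrt N$, then $\mathcal E_N(\mathcal P)=\Omega(R_N)$.*

*Proof* The term $M/N$ is (4.1). We treat the other three separately.

*Smoothness.* With $\Pi=\{1\}$, the class contains all $L$-smooth convex minimization problems on a ball of radius $1/2$. In sufficiently high dimension, a randomized method needs $\Omega(\sqrt{L/\epsilon})$ exact value and gradient queries to reach expected error $\epsilon$ on these problems [14, Theorem 7, with two components]. This gives $\Omega(L/N^2)$.

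*Value noise.* Take $X=[-\frac12,\frac12]$, $h=0$ and $\Pi=\{\pi\ge0:\pi_1+\pi_2=1/\sqrt2\}$. Let
$$g(x)=(Mx/\sqrt2-b)(1,-1)^\top,\qquad b=\pm\frac{\sigma_f}{4\sqrt N}.$$
The oracle perturbs $b$ by $\mathcal N(0,\sigma_f^2/2)$ noise and returns exact Jacobians. Both optimal values are zero because $\sigma_f\le M\sqrt N$. The two objectives sum to at least $\sqrt2|b|$ everywhere.

The two transcript laws have divergence at most $1/4$, and hence total variation distance below $1/2$. One of the two errors is therefore at least $|b|/(2\sqrt2)$.

*Jacobian noise.* Take $\Pi=\{1\}$ and $g(x)=\langle b,x\rangle$ on the ball of radius $1/2$ in $\mathbb R^d$, with $d=20N$. Let $s:=\sigma_\pi/\sqrt N$ and $b\sim\mathcal N(0,s^2I/d)$. Values are exact, and gradients have $\mathcal N(0,\sigma_\pi^2I/d)$ noise.

Give the method all $N$ gradient samples in advance. The posterior covariance of $b$ is then $s^2I/(2d)$. The $N$ values remove at most $N$ dimensions, so the final posterior mean $\bar b$ satisfies $\mathbb E\|\bar b\|^2\le3s^2/4$. Hölder's inequality gives $\mathbb E\|b\|\ge s/\sqrt{1+2/d}$. The error is at least $(\mathbb E\|b\|-\mathbb E\|\bar b\|)/2\ge s/25$. ∎

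**Theorem 2** *Let $L,M,\sigma_f,\sigma_\pi>0$, $N\ge4$ and $\sigma_f\le M\sqrt N$. Then*
$$\mathcal E_N(\mathcal P)=\Theta\Big(\frac L{N^2}+\frac MN+\frac{\sigma_f+\sigma_\pi}{\sqrt N}+\frac{(LM\sigma_f)^{1/3}}{N^{5/6}}\Big).$$

*Proof* By Theorem 1b and Lemma 3, it remains to prove $\mathcal E_N(\mathcal P)=\Omega(\Delta_N)$.

If $\Delta_N<M/N$, use (4.1). If $\Delta_N>M$, then
$$\Delta_N^3=\frac L{N^2}\cdot M\cdot\frac{\sigma_f}{\sqrt N}\le\frac L{N^2}\Delta_N^2,$$
and Lemma 3 applies.

Otherwise $\nu:=M/\Delta_N\in[1,N]$. Use the quadratic gate with
$$J:=\lceil\nu\rceil\le2\nu,\qquad n:=\lceil4N/\nu\rceil\le5N/\nu,\qquad A:=\frac M{40},\qquad\theta:=\frac{\sigma_f}{4A\sqrt n}.$$
Then (3.3) holds, $Jn\ge4N$ and $\sqrt2A(\kappa+1)\le M$. Moreover,
$$\frac{A\ell}{\sqrt{2J}}\le\frac{23A^2n^{5/2}}{\sigma_f\sqrt J}\le\frac{23\cdot56}{1600}\cdot\frac{M^2N^{5/2}}{\sigma_f\nu^3}\le\frac{\Delta_N^3N^{5/2}}{M\sigma_f}=L.$$
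By Proposition 4a and Lemma 1, the problems belong to $\mathcal P$. Proposition 5 gives an error of at least $A/(12J)\ge\Delta_N/960$. ∎

To illustrate Theorem 2, suppose that the coupling and value-noise terms are balanced, $M/N=\sigma_f/\sqrt N=\epsilon$, and that $\sigma_\pi\le\sigma_f$. With forward products, error $\mathcal O(\epsilon)$ is attainable for $L$ as large as $N^2\epsilon$. In reverse mode it is attainable on $\mathcal P$ if and only if $L=\mathcal O(N\epsilon)$. This is the condition required by the unaccelerated bounds of [4, 16].

The duality gap dominates the primal error. Hence the lower bound also applies to the duality gap of methods that use the standard stochastic saddle-point oracle.

### 5.2 Operator-Norm Constants

**Theorem 3** *Let $L,M,\sigma_f,\sigma_\pi>0$ and $N\ge4$. Then*
$$\mathcal E_N(\mathcal P_{\rm op})=\Omega\Big(\min\Big\{\frac{(LM\sigma_f)^{1/3}}N,\ \frac M{\sqrt N}\Big\}\Big).$$

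*Proof* Let $\nu:=\min\{N,(L\sigma_f/(6M^2))^{2/3}\}$. The claimed bound is of order $M\sqrt\nu/N$, so (4.1) covers the case $\nu<1$.

For $\nu\ge1$, use the maximum gate with
$$n:=\lfloor\nu\rfloor,\qquad J:=\lceil4N/n\rceil\le5N/n,\qquad A:=\frac M{12\sqrt n},\qquad\theta:=\frac{3\sigma_f}M.$$
Then (3.3) holds and $\sqrt2A(\bar\kappa+1)\le M$. Also $\sqrt2A\ell\le6M^2n^{3/2}/\sigma_f\le L$. By Proposition 4b and Lemma 1, the problems belong to $\mathcal P_{\rm op}$. Proposition 5 gives an error of at least $M\sqrt n/(720N)$, and $n\ge\nu/2$. ∎

For example, take $L=1$, $M=1/N$ and $0<\sigma_\pi\le\sigma_f=N^{-3/2}$. The SSD rate is $\mathcal O(N^{-2})$. The best reverse-mode error is $\Theta(N^{-5/3})$ on $\mathcal P$ and $\Omega(N^{-11/6})$ on $\mathcal P_{\rm op}$.

These separations concern the joint dependence on the parameters, as does the benefit of acceleration itself. For fixed parameters and $N\to\infty$, the $N^{-1/2}$ term dominates all the rates in Table 1.

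## 6 Conclusion

The forward products in the SSD method cannot be removed without weakening its guarantee. On the class $\mathcal P$, with positive noise levels and $\sigma_f\le M\sqrt N$, removing them adds exactly the term $(LM\sigma_f)^{1/3}N^{-5/6}$, up to absolute constants. A secant method with capped weights attains the resulting rate.

Two questions remain open. The first is the exact rate on $\mathcal P_{\rm op}$, where Theorems 1 and 3 leave a gap. The second is whether the lower bounds persist for exact Jacobians, since our proofs allow every $\sigma_\pi>0$ but not $\sigma_\pi=0$.
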